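\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\smartqed
\numberwithin{equation}{section}
\DeclareMathOperator{\graph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Solw}{Sol^w}
\DeclareMathOperator{\VOP}{VOP}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Convex sets having bounded lifts: A dichotomy for connectedness in vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A dichotomy for connectedness in vector optimization}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine which unbounded convex constraints preserve connectedness of solution sets in vector optimization. A closed convex set has bounded lifts if every bounded part of each of its linear images is the image of a bounded part of the set. We prove that these are exactly the sets that can be combined with compact convex constraints without ever disconnecting the (weak) Pareto solution set. For a semi-algebraic set we obtain a dichotomy. Either it has bounded lifts, or the problems built from it and linear data can have any number of solution components, and deciding connectedness is PSPACE-complete for three criteria. In particular, convex problems can have disconnected solution sets, which answers a question of Hieu, K\"obis, K\"obis and Schm\"olling. For linear fractional problems, we find the exact complexity of unboundedness and connectedness for every fixed number of criteria.
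\end{abstract}

\keywords{Vector optimization \and disconnectedness \and unboundedness \and set-valued mapping \and semi-algebraic convex set \and PSPACE-completeness}
\subclass{90C29 \and 52A20 \and 14P10 \and 68Q17}

\section{Introduction}

A basic structural question in vector optimization is whether one can pass from one solution to another without losing optimality; see \cite[Chapter~6]{Luc} and \cite[Chapter~3]{Ehrgott}. The solution sets of linear problems are connected. By the work of Naccache \cite{Naccache} and Warburton \cite{Warburton}, so are those of convex problems with a compact constraint set.

Much less is known for unbounded convex data. Hieu, K\"obis, K\"obis and Schm\"olling \cite{HKKS} gave conditions under which a disconnected weak Pareto solution set has only unbounded components. They also proved that this set is connected for convex polynomial problems whose weighted sums have bounded solution sets, and Hieu \cite{Hieu26} recently removed the boundedness assumption. Both papers record that no explicit convex problem with a disconnected weak Pareto solution set is known. The general convex case is left open in \cite[Remark~6.1]{HKKS} and \cite[Section~4.3]{Hieu26}; see also \cite[Question~5.1]{Hieu21}.

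Our aim is to locate the exact border between connectedness and disconnectedness. We fix a family $\CC$ of closed convex sets. A \textit{$\CC$-problem} has linear objectives, finitely many linear constraints, and finitely many constraints $T(x)\in C$ with $T$ affine and $C\in\CC$. Linear, convex quadratic, second-order cone and semidefinite vector optimization arise from particular families, nonlinear objectives being expressed through their epigraphs.

The first part of the paper develops two tools. One is a property of convex sets which we call \textit{having bounded lifts}. It is strictly stronger than closedness of all linear images, the property that governs attainment of infima in the work of Klee \cite{Klee} and Mart\'inez-Legaz, Noll and Sosa \cite{MNS}. We study it by projecting along recession directions, a method also used in \cite{BK,MNS,Hieu26}. The other tool is a construction which forces a solution set to be the graph of a prescribed computation. Its ingredients include rapidly decreasing weights and the extraction of digits from one real parameter, which Sugishita and Carvalho \cite{SC} used for bilevel linear programs.

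In the second part, we apply these tools to vector optimization. Theorem~\ref{thm:connected} shows that bounded lifts imply connectedness of both solution sets. This contains the compact, linear and convex polynomial cases. Theorem~\ref{thm:maximal} shows that no further closed convex set can be admitted. Our main result, Theorem~\ref{thm:dichotomy}, treats an arbitrary family $\CC$ of semi-algebraic convex sets. If one member fails to have bounded lifts, then bicriteria $\CC$-problems have arbitrarily many solution components. Moreover, deciding connectedness is then coNP-hard for two criteria and PSPACE-complete for three. A single constraint $x_1x_2\geq1$, $x_1\geq0$, added to linear problems, already has this effect.

Linear fractional problems have long been known to have disconnected solution sets \cite{CA}. It has been asked whether the number of components is at most the number $m$ of criteria; see \cite{HPY} and \cite[Remark~3.3]{Hieu19}. We show that there is no bound even for two criteria and three variables. In Theorem~\ref{thm:fractional} we prove that unboundedness is NP-complete for every fixed $m\geq2$, whereas connectedness is coNP-complete for $m=2$ and PSPACE-complete for $m\geq3$.

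Section~\ref{sec:pre} collects notation and known results. The two tools are developed in Sections~\ref{sec:lifts} and~\ref{sec:circuits}. Sections~\ref{sec:convex} and~\ref{sec:fractional} deal with convex and linear fractional problems, respectively.

\section{Preliminaries}\label{sec:pre}

We use the maximum norm $\|\cdot\|$ throughout, and $B_R$ is the closed ball of radius $R$ about the origin. Inequalities between vectors are meant in every coordinate, and $\one\coloneqq(1,\dots,1)$. The empty set is regarded as connected. The recession cone of a closed convex set $C$ is denoted by $0^+C$; see \cite[Section~8]{Rock}.

Let $K\subseteq\R^n$ and $f=(f_1,\dots,f_m):K\to\R^m$. We write $\VOP(K,f)$ for the problem of minimizing $f$ over $K$. Its \textit{Pareto solution set} $\Sol(K,f)$ consists of the $x\in K$ for which no $x'\in K$ satisfies $f(x')\leq f(x)$ and $f(x')\neq f(x)$. Its \textit{weak Pareto solution set} $\Solw(K,f)$ consists of the $x\in K$ for which no $x'\in K$ satisfies $f(x')<f(x)$. Repeating an objective changes neither set.

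\begin{remark}\label{rmk:V}
Suppose that $\Solw(K,f)\neq\emptyset$ and put $V\coloneqq f(K)+\inte\R^m_+$. Then $\beta(y)\coloneqq\inf\{t:y+t\one\in V\}$ is finite and $1$-Lipschitz, with $V=\{\beta<0\}$ and $\partial V=\{\beta=0\}$. Hence the projection along $\one$ maps $\partial V$ homeomorphically onto $\R^{m-1}$. Moreover, $\Solw(K,f)=f^{-1}(\partial V)$.
\end{remark}

We need two classical facts. First, the set of minimal points of a compact convex subset of $\R^m$ is connected \cite{Naccache}. Second, an upper semi-continuous set-valued mapping with nonempty connected values maps connected sets to connected sets \cite[Theorem~3.1]{Warburton}. We use the second fact in the following form.

\begin{lemma}\label{lm:image}
Let $\Psi:A\rightrightarrows\R^n$ have closed graph and convex values, and let $T\subseteq A$ be connected. If some ball $B_R$ meets $\Psi(a)$ for every $a\in T$, then $\Psi(T)$ is connected.
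\end{lemma}
\begin{proof}
The mapping $a\mapsto\Psi(a)\cap B_R$ has closed graph and takes its values in a compact set, so it is upper semi-continuous. Thus $\Psi(T)\cap B_R$ is connected. Each convex set $\Psi(a)$, $a\in T$, meets this set. \qed
\end{proof}

For semi-algebraic sets we refer to \cite{BCR}. Such a set has finitely many connected components, and these are path-connected. A semi-algebraic function on $\R^k$ is analytic on a dense open semi-algebraic set. A positive semi-algebraic function on $(0,1)$ is at least $t^\nu$ near $0$, for some integer $\nu$. If $O$ is semi-algebraic and $u\in\cl O$, then there is an analytic semi-algebraic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=u$ and $\gamma((0,1))\subseteq O$ \cite[Proposition~8.1.13]{BCR}.

\begin{lemma}\label{lm:algo}
Consider prenex first-order formulas over the reals, whose polynomials have integer coefficients and are written in dense form.
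\begin{description}
\item[\rm(a)] Sentences with a bounded number of variables are decidable in polynomial time.
\item[\rm(b)] Connectedness of a set defined with one block of quantifiers is decidable in polynomial space.
\end{description}
\end{lemma}
\begin{proof}
For (a), see \cite{Renegar}. By the same reference, one block of quantifiers can be eliminated in parallel polynomial time, with singly exponential work and output. By \cite{HRS}, the components of a set defined without quantifiers, by polynomials in $n$ variables whose degrees sum to $D$, can be found in parallel time $(n\log D)^{O(1)}$ with work $D^{n^{O(1)}}$. The composed algorithm runs in parallel polynomial time, hence in polynomial space. \qed
\end{proof}

\section{Convex sets having bounded lifts}\label{sec:lifts}

Let $C\subseteq\R^k$ be closed and convex, and let $L:\R^k\to\R^l$ be affine. The set-valued mapping $y\mapsto C\cap L^{-1}(y)$ has closed graph, and its domain is $L(C)$. We measure how far its values are from the origin by
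\begin{equation}\label{eq:phi}
\varphi_L(y)\coloneqq\min\{\|w\|:w\in C,\ L(w)=y\},
\end{equation}
with $\varphi_L=+\infty$ outside $L(C)$. This function is convex, hence continuous on $\inte L(C)$. It is lower semi-continuous, because its sublevel sets $L(C\cap B_R)$ are compact.

\begin{definition}
A closed convex set $C$ \textit{has bounded lifts} if, for every linear (equivalently, affine) mapping $L$, the function $\varphi_L$ is bounded on each bounded subset of $L(C)$.
\end{definition}

In this case $L(C)$ is closed, by lower semi-continuity of $\varphi_L$. Composing mappings, one sees that $L(C)$ has bounded lifts as well. In topological language, the definition says that every linear mapping is compact-covering from $C$ onto a closed set.

\begin{lemma}\label{lm:criterion}
A nonempty closed convex set $C$ has bounded lifts if and only if the following hold for every $v\in0^+C\setminus\{0\}$, where $\pi$ is the orthogonal projection onto $v^\perp$:
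\begin{description}
\item[\rm(a)] $\pi(C)$ is closed and has bounded lifts;
\item[\rm(b)] for each bounded $T\subseteq\pi(C)$ there is $t\in\R$ with $T+tv\subseteq C$.
\end{description}
\end{lemma}
\begin{proof}
Let $C$ have bounded lifts. We have already observed (a). In (b), each $y\in T$ satisfies $y+t_yv\in C$ for some numbers $t_y$ which are bounded on $T$. As $v\in0^+C$, any upper bound $t$ will do.

Conversely, let $L$ be linear and $T\subseteq L(C)$ be bounded. If $0^+C\cap\ker L=\{0\}$, then $C\cap L^{-1}(T)$ is bounded. Otherwise, take $v\neq0$ in this intersection. Then $L=L\circ\pi$, so (a) gives a bounded set $T'\subseteq\pi(C)$ with $L(T')=T$. By (b), some translate $T'+tv$ lies in $C$, and its image is $T$. \qed
\end{proof}

\begin{proposition}\label{prop:calculus}
Compact convex sets, convex polyhedra and sublevel sets of convex polynomials have bounded lifts. The property is preserved by finite intersections, affine images and affine inverse images.
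\end{proposition}
\begin{proof}
Compact sets and affine images need no further argument. For intersections and polynomials we use Lemma~\ref{lm:criterion} and induction on the dimension of the ambient space, dimension zero being trivial.

Let $C=C_1\cap C_2\neq\emptyset$, where $C_1,C_2$ have bounded lifts, and let $v\in0^+C\setminus\{0\}$. Then $v$ is a recession direction of both sets, so $\pi(C)=\pi(C_1)\cap\pi(C_2)$. The induction hypothesis gives (a). For (b), take the larger of the two numbers $t$ given by $C_1$ and $C_2$.

Let $C=\{g\leq0\}\neq\emptyset$ with $g$ a convex polynomial, and let $v\in0^+C\setminus\{0\}$. There is a constant $\mu\geq0$ such that $g(x+tv)=g(x)-\mu t$ for all $x$ and $t$; see \cite{BK} or \cite[Corollary~4]{Hieu26}. If $\mu=0$, then $\pi(C)=C\cap v^\perp$ and (b) holds with $t=0$. If $\mu>0$, then $\pi(C)=v^\perp$ and (b) holds with $t=\sup_Tg/\mu$. In both cases (a) follows by induction. Half-spaces, and hence polyhedra, are included.

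Finally, let $C$ have bounded lifts. Its inverse image under an affine mapping on $\R^n$ is a projection of the intersection of $\R^n\times C$ with an affine subspace. So it suffices to treat $\R^n\times C$. Let $y$ range over a bounded subset of $L_1(\R^n)+L_2(C)$, with $L_1,L_2$ linear, and let $\pi'$ be a projection with kernel $L_1(\R^n)$. We can choose $w\in C$ in a fixed ball with $\pi'L_2w=\pi'y$. Then $y-L_2w$ stays in a bounded subset of $L_1(\R^n)$, so it equals $L_1x$ with $x$ in a fixed ball. \qed
\end{proof}

\begin{remark}\label{rmk:cone}
By a theorem of Mirkil \cite{Mirkil}, every non-polyhedral closed convex cone has a non-closed linear image. Hence a closed convex cone has bounded lifts if and only if it is polyhedral. For a semi-algebraic set defined over $\Q$ the property is decidable. Indeed, one may restrict $L$ to $k\times k$ matrices, and the definition is then a first-order sentence.
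\end{remark}

\section{Solution sets described by circuits}\label{sec:circuits}

Throughout this section, $C\subseteq\R^k$ is a nonempty closed convex set. A \textit{$C$-circuit} with input $r\in\R^d$ is a sequence $Z=(Z_1,\dots,Z_N)$ of functions
\[
Z_j(r)=g_j\big(\ell_j(r,Z_1(r),\dots,Z_{j-1}(r))\big).
\]
Here $\ell_j$ is an affine mapping, and the \textit{gate} $g_j$ is either the maximum of the coordinates or the function $\dist(\cdot,C)$. Both kinds of gates are convex and $1$-Lipschitz. If only the first kind occurs, we speak of a \textit{max-circuit}.

The circuit \textit{computes} every affine function of $(r,Z(r))$. Since coefficients of either sign are allowed, the class of computed functions is closed under linear combinations, compositions, maxima, minima and absolute values.

\subsection{Graphs of circuits as solution sets}

Given a circuit and a compact box $\Omega\subseteq\R^d$, we consider the convex set
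\[
E\coloneqq\{(r,z)\in\Omega\times\R^N:z_j\geq g_j(\ell_j(r,z_1,\dots,z_{j-1}))\text{ for all }j\}.
\]
It contains $\graph Z\coloneqq\{(r,Z(r)):r\in\Omega\}$. Let the integer $\Lambda\geq1$ be a Lipschitz constant of all $\ell_j$. Put $\delta\coloneqq1/(4d\Lambda)$ and $\omega(z)\coloneqq\sum_j\delta^jz_j$, and define $d+1$ linear objectives by
\begin{equation}\label{eq:F}
F(r,z)\coloneqq(r_1,\dots,r_d,-r_1-\dots-r_d)+\omega(z)\one .
\end{equation}

\begin{lemma}\label{lm:graph}
If $E'\subseteq E$ and $\graph Z\subseteq\cl E'$, then
\[
\Sol(E',F)=\Solw(E',F)=E'\cap\graph Z.
\]
\end{lemma}
\begin{proof}
Let $(r,z)\in E$ and $\varepsilon_j\coloneqq z_j-Z_j(r)$. The Lipschitz property gives $\varepsilon_j\geq-\Lambda\sum_{i<j}|\varepsilon_i|$, and therefore $\varepsilon_j\geq|\varepsilon_j|-2\Lambda\sum_{i<j}|\varepsilon_i|$. It follows that
\begin{equation}\label{eq:gap}
\omega(z)-\omega(Z(r))\geq\Big(1-\frac{2\Lambda\delta}{1-\delta}\Big)\sum_j\delta^j|\varepsilon_j|\geq\frac13\sum_j\delta^j|\varepsilon_j|.
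\end{equation}
So if $z\neq Z(r)$, then $F(r,Z(r))<F(r,z)$. The strict inequality persists for points of $E'$ near $(r,Z(r))$. Hence $\Solw(E',F)\subseteq\graph Z$.

Now suppose that $(r',z')\in E$ and $F(r',z')\leq F(r,Z(r))$. By \eqref{eq:gap}, also $F(r',Z(r'))\leq F(r,Z(r))$. The function $Z_j$ is $\Lambda^j$-Lipschitz, so $\omega\circ Z$ has Lipschitz constant at most $\sum_j(4d)^{-j}\leq1/(3d)$. Thus each of the $d+1$ numbers $r'_i-r_i$ and $-\sum_i(r'_i-r_i)$ is at most $\|r'-r\|/(3d)$. Their sum is zero, so each is at least $-\|r'-r\|/3$. This forces $r'=r$, and then $z'=Z(r)$ by \eqref{eq:gap}. Hence $E'\cap\graph Z\subseteq\Sol(E',F)$. \qed
\end{proof}

\subsection{Mazes}

For $X\subseteq\Z^d$, we put $U(X)\coloneqq\{r\in\R^d:\dist(r,X)<3/4\}$.

\begin{lemma}\label{lm:grid}
Fix $d$. Let $X\subseteq\{0,\dots,2^{q+1}-1\}^d$ be recognized by a given Boolean circuit, which reads the binary digits of the coordinates. One can construct in polynomial time a rational max-circuit computing a function $s:\R^d\to[0,3/8]$ such that $\{s>0\}=U(X)$ and $s=3/8$ on $X$.
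\end{lemma}
\begin{proof}
For $\sigma\in\{0,1\}$ and $t\in\R$, put $\rho_q\coloneqq(t-\sigma+1)/2$. For $j=q-1,\dots,0$, define
\[
b_j\coloneqq\min\{1,\max\{0,8(\rho_{j+1}-2^j)\}\},\qquad\rho_j\coloneqq\rho_{j+1}-2^jb_j,
\]
and let
\[
\mu_\sigma(t)\coloneqq\min\Big\{\tfrac38-|\rho_0-\tfrac12|,\ \min_{0\leq j<q}|\rho_{j+1}-2^j|-\tfrac18\Big\}.
\]
If $\mu_\sigma(t)>0$, then all $b_j$ belong to $\{0,1\}$, and the integer $a=\sigma+2\sum_j2^jb_j$ satisfies $|t-a|=2|\rho_0-\frac12|<3/4$.

Conversely, let $|t-a|<3/4$, where $a=\sigma+2b$ and $b\in\{0,\dots,2^q-1\}$. Then $\rho_q=b+\theta$ with $\theta\in(\frac18,\frac78)$. By descending induction, the $b_j$ are the binary digits of $b$ and $\rho_j=(b\bmod2^j)+\theta$. So $\mu_\sigma(t)>0$, and $\mu_\sigma(a)=3/8$.

For $\sigma\in\{0,1\}^d$, apply this construction to each pair $(\sigma_i,r_i)$. Feed the resulting numbers $\sigma_i,b_0,\dots,b_{q-1}$ into the Boolean circuit, with conjunction, disjunction and negation replaced by $\min$, $\max$ and $u\mapsto1-u$. Call the output $\chi_\sigma(r)$. Then
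\[
s(r)\coloneqq\max\Big\{0,\ \max_\sigma\min\{\mu_{\sigma_1}(r_1),\dots,\mu_{\sigma_d}(r_d),\chi_\sigma(r)\}\Big\}
\]
has the required properties. \qed
\end{proof}

A \textit{maze} of dimension $d$ and side $M=2^q$, $q\geq1$, is a graph $\Gamma$ on the vertex set $\{0,\dots,M-1\}^d$ in which the ends of each edge differ by a standard unit vector. It is given by a Boolean circuit recognizing its edges.

We denote by $X_\Gamma$ the set consisting of the points $4a$, for all vertices $a$, and the integer points of the segments $[4a,4b]$, for all edges $ab$. Then $U(X_\Gamma)$ is the union of the open $3/4$-neighborhoods of these points and segments. It has as many components as $\Gamma$, and Lemma~\ref{lm:grid} applies to $X_\Gamma$.

Encoding formulas by series and parallel connections is a standard device for reachability in grids; see \cite{ABCDR}. Below, an additional negated subformula keeps every vertex attached to one of the two terminals.

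\begin{lemma}\label{lm:maze}
Deciding whether a maze is connected is coNP-hard for $d=1$ and PSPACE-hard for $d=2$.
\end{lemma}
\begin{proof}
For $d=1$, take a Boolean formula in $q-1$ variables. Omit the edge between $a$ and $a+1$ exactly when $a<2^{q-1}$ encodes a satisfying assignment. The maze is connected if and only if the formula is unsatisfiable.

For $d=2$, we reduce from the truth of quantified Boolean formulas \cite{SM}. To a closed prenex formula $\psi$ with $j$ quantifiers we assign a maze $\Gamma(\psi)$ of side $2^{j+1}$ with three properties:
\begin{description}
\item[\rm(i)] all vertical edges of the first and last columns are present;
\item[\rm(ii)] every vertex is joined by a path to one of these two columns;
\item[\rm(iii)] the two columns are joined to each other if and only if $\psi$ is true.
\end{description}
For $j=0$, take both vertical edges, and add the horizontal edges if $\psi$ is true.

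For $j>0$, let $\psi_0,\psi_1$ arise from $\psi$ by fixing the first variable, and write $\neg\psi_0$ in prenex form. Fill the four quadrants with the mazes of
\[
\begin{pmatrix}\psi_0&\psi_1\\ \psi_0&\neg\psi_0\end{pmatrix}\ \text{ if $\psi$ begins with }\forall,\qquad
\begin{pmatrix}\psi_0&\psi_0\\ \psi_1&\neg\psi_0\end{pmatrix}\ \text{ if $\psi$ begins with }\exists.
\]
Add all vertical edges of the first and last columns, and all edges having both ends in the two middle columns. The middle columns are then joined to the first column exactly when a formula on the left is true. Likewise, they are joined to the last column exactly when a formula on the right is true. Both happen if and only if $\psi$ is true, which gives (iii). At least one happens, since $\psi_0$ and $\neg\psi_0$ both occur. This gives (ii).

Thus $\Gamma(\psi)$ is connected if and only if $\psi$ is true. To test an edge, one descends into at most one quadrant at each level. Hence a Boolean circuit for the edges can be produced in polynomial time. \qed
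\end{proof}

\subsection{Curves whose lifts escape to infinity}

If $C$ does not have bounded lifts, then some $\varphi_L$ blows up, but it may do so only inside a thin cusp that contains no segment issuing from its tip. The next lemma uses the curvature of $C$ itself to steer a curve into this cusp. Obtaining powers from finite differences of one nonlinear function is an idea from approximation theory; compare \cite{LLPS}.

\begin{lemma}\label{lm:curve}
Assume that $C$ has a non-closed linear image, or that $C$ is semi-algebraic and does not have bounded lifts. Then there are an affine mapping $L:\R^k\to\R^l$, a vector $e\in\R^l$ and a curve $p:\R\to\R^l$ computed by a $C$-circuit such that, with $D\coloneqq L(C)$,
\begin{equation}\label{eq:push}
p(t)+se\in\inte D\quad\text{for all }t\in[0,1],\ s\in(0,1],
\end{equation}
and one of the following conditions holds:
\begin{description}
\item[\rm(A)] $p$ is constant and its value is not in $D$;
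\item[\rm(B)] $p(0)\in D$, $p((0,1])\subseteq\inte D$, and $\varphi_L(p(t))\to+\infty$ as $t\downarrow0$.
\end{description}
\end{lemma}
\begin{proof}
Choose $L$ such that $\varphi_L$ is unbounded on a bounded subset of $D$, with $D$ non-closed if this is possible. Identifying the affine hull of $D$ with $\R^l$, we may assume that there is a point $\hat y\in\inte D$. If $D$ is not closed, take $\bar y\in\cl D\setminus D$, $p\equiv\bar y$ and $e=\hat y-\bar y$. Then \eqref{eq:push} and (A) hold. From now on, $D$ is closed and $C$ is semi-algebraic.

There are points $y^j\in D$ with $y^j\to\bar y\in D$ and $\varphi_L(y^j)\to+\infty$. By lower semi-continuity, they may be moved slightly into $\inte D$. So $(\bar y,0)$ lies in the closure of the open semi-algebraic set
\[
O\coloneqq\{(y,\eta):y\in\inte D,\ \eta>0,\ \eta\,\varphi_L(y)>1\}.
\]
Take an analytic semi-algebraic curve $(y(t),\eta(t))$ which equals $(\bar y,0)$ at $t=0$ and lies in $O$ for $t\in(0,1)$. For some $\nu\geq2$ and all small $t>0$, its distance to the complement of $O$ is at least $t^\nu$. Consequently, if a curve $p$ satisfies
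\begin{equation}\label{eq:jet}
p(t)=y(t)+O(t^{\nu+1})\quad\text{as }t\to0,
\end{equation}
then $(p(t),\eta(t))\in O$ for small $t>0$. For such $t$ we get $p(t)\in\inte D$ and $\varphi_L(p(t))>1/\eta(t)$, and the last quantity tends to $+\infty$.

We now compute such a curve. The convex semi-algebraic function $g=\dist(\cdot,C)$ is analytic on finitely many connected open sets whose union is dense. Suppose that its Hessian vanishes on all of them. By convexity and continuity, $g$ is then the maximum of the corresponding finitely many affine functions. So $C=\{g\leq0\}$ is a polyhedron, contrary to Proposition~\ref{prop:calculus}. Hence there are $a,b\in\R^k$ such that $\kappa(t)\coloneqq g(a+tb)$ is analytic near $0$ and $\kappa''(0)\neq0$.

Solving a Vandermonde system, choose $c_0,\dots,c_\nu$ so that $\sum_ic_ii^j$ equals $2/\kappa''(0)$ for $j=2$ and vanishes for the other $j\in\{0,\dots,\nu\}$. By Taylor's formula,
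\[
\zeta(t)\coloneqq\sum_{i=0}^\nu c_i\kappa(it)=t^2+O(t^{\nu+1}).
\]
Define $u_1(t)\coloneqq t$ and
\[
u_{j+1}(t)\coloneqq\tfrac14\big(\zeta(u_j(t)+t)-\zeta(u_j(t)-t)\big).
\]
These functions are computed by $C$-circuits, and $u_j(t)=t^j+O(t^{\nu+1})$ by induction. In the Taylor polynomial of $y(t)$ of degree $\nu$, replace each $t^j$, $j\geq1$, by $u_j(t)$. The resulting curve $p$ satisfies \eqref{eq:jet} and $p(0)=\bar y$.

Finally, put $e=\hat y-\bar y$ and replace $p(t)$ by $p(\varepsilon t)$ with a small $\varepsilon>0$. Then (B) holds, and $p(t)+e\in\inte D$ on $[0,1]$. Convexity of $D$ gives \eqref{eq:push}. \qed
\end{proof}

\section{Application to convex vector optimization}\label{sec:convex}

\subsection{Problems governed by general closed convex sets}

\begin{theorem}\label{thm:connected}
Let $K$ be closed and convex, and let $f_1,\dots,f_m$ be continuous and convex on $K$. If
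\[
G\coloneqq\{(x,y)\in K\times\R^m:f(x)\leq y\}
\]
has bounded lifts, then $\Sol(K,f)$ and $\Solw(K,f)$ are connected. In particular, if all members of a family $\CC$ have bounded lifts, then both solution sets of every $\CC$-problem are connected.
\end{theorem}
\begin{proof}
The mapping $\Psi(y)\coloneqq\{x:(x,y)\in G\}$ has closed graph and convex values. Its domain $Y=f(K)+\R^m_+$ is a projection of $G$, hence closed and convex. For each bounded $T\subseteq Y$, some ball meets all $\Psi(y)$ with $y\in T$. By Lemma~\ref{lm:image}, $\Psi$ maps bounded connected subsets of $Y$ to connected sets.

Let $x',x''\in\Solw(K,f)$. By Remark~\ref{rmk:V}, $f(x')$ and $f(x'')$ are joined by a path $T$ in $\partial V\subseteq\cl Y=Y$. If $f(x)\leq y$ and $y\notin V$, then $f(x)\notin V$. So the connected set $\Psi(T)$ lies in $\Solw(K,f)$, and it contains $x'$ and $x''$.

Let $x',x''\in\Sol(K,f)$. Choose $\bar y$ with $\bar y\geq f(x')$ and $\bar y\geq f(x'')$, and consider the closed convex set $Y\cap(\bar y-\R^m_+)$. If it were unbounded, $Y$ would have a recession direction $v\leq0$, $v\neq0$. Then $f(x')+v\in Y$, which contradicts the optimality of $x'$. So this set is compact, and the set $T$ of its minimal points is connected. These points are also minimal in $Y$. Therefore $\Psi(T)$ is a connected subset of $\Sol(K,f)$ containing $x'$ and $x''$.

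The last assertion follows from Proposition~\ref{prop:calculus}. \qed
\end{proof}

\begin{remark}
By Proposition~\ref{prop:calculus}, the theorem applies to convex polynomial objectives and constraints. For $\Solw(K,f)$ this is the theorem of Hieu \cite{Hieu26}. The conclusion for $\Sol(K,f)$ is the other half of \cite[Question~9.8]{Yen}. One may also add compact convex constraints on arbitrary affine images of $x$.
\end{remark}

The next theorem shows that having bounded lifts is exactly the condition under which an unbounded set may be admitted alongside the compact ones.

\begin{theorem}\label{thm:maximal}
Let $\CC$ be a family of closed convex sets which contains all compact convex sets. The following statements are equivalent:
\begin{description}
\item[\rm(a)] every member of $\CC$ has bounded lifts;
\item[\rm(b)] every $\CC$-problem has a connected Pareto solution set;
\item[\rm(c)] every $\CC$-problem has a connected weak Pareto solution set.
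\end{description}
In {\rm(b)} and {\rm(c)} it suffices to consider bicriteria problems.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:connected}, (a) implies (b) and (c). Suppose that $C\in\CC$ does not have bounded lifts. Then there are a linear mapping $L$ and points $y^0,y^1,\dots$ in $L(C)$ with $y^j\to\bar y$ and $\varphi_L(y^j)\to+\infty$. For $t=\pm2^{-j}$, $j\geq0$, put
\[
v(t)\coloneqq\big((1-t)^2,\ (1+t)^2,\ y^{\lfloor j/2\rfloor},\ y^{\lceil j/2\rceil}\big),
\]
and let $v(0)\coloneqq(1,1,\bar y,\bar y)$. These points form a compact set, so their convex hull $Q$ is compact. Consider the $\CC$-problem
\[
K\coloneqq\{(a,w,w')\in\R^2\times C\times C:(a,Lw,Lw')\in Q\},\qquad f(a,w,w')\coloneqq a.
\]

Let $Q_0$ be the projection of $Q$ to the first two coordinates. The projections of the points $v(t)$ lie on the graph of the strictly convex, strictly decreasing function $a_2=(2-\sqrt{a_1})^2$, $0\leq a_1\leq4$. Hence the minimal and the weakly minimal points of $Q_0$ coincide. They form the union of $\{(1,1)\}$ and the chords between consecutive points. The part of $Q$ above such a chord is a segment $[v(t),v(t/2)]$ with $t=\pm2^{-j}$.

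Since $L(C)$ is convex, $f(K)$ contains all these chords and is dense in $Q_0$. It follows that $\Sol(K,f)=\Solw(K,f)$, and that this set consists of the points of $K$ for which $a$ is minimal in $Q_0$.

On the segment $[v(t),v(t/2)]$, one of the last two components is constantly equal to $y^{\lceil j/2\rceil}$. The corresponding solutions therefore have norm at least $\varphi_L(y^{\lceil j/2\rceil})$, which tends to $+\infty$. So no convergent sequence of solutions with $a_1<1$ has a limit with $a_1=1$. Thus the solutions with $a_1<1$ form a nonempty proper subset of the solution set which is both open and closed in it. \qed
\end{proof}

\begin{example}\label{ex:three}
Consider the objectives $f_1(x)=x_2+4x_1$ and $f_2(x)=x_2-4x_1$ on
\[
K=\{x\in\R^3:x_1^4\leq x_2\leq1,\ x_1^2\leq x_2x_3,\ x_3\geq0\}.
\]
This set is closed and convex. Its projection to the first two coordinates is the compact set $\{x_1^4\leq x_2\leq1\}$. On that set, the weighted sum $x_2+cx_1$, $|c|\leq4$, has the unique minimizer $(t,t^4)$ with $4t^3=-c$. Hence
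\[
\Sol(K,f)=\Solw(K,f)=\big(\{(0,0)\}\times\R_+\big)\cup\{(t,t^4,u):0<|t|\leq1,\ u\geq t^{-2}\}.
\]
This set has three components, given by $t<0$, $t=0$ and $t>0$. It is an explicit example of the kind asked for in \cite[Remark~6.1]{HKKS} and \cite{Hieu26}. Since the gradients are constant, it also answers \cite[Question~5.1]{Hieu21} in the negative.

Here every weighted sum attains its minimum. Moreover, every linear image $L(K)$ is closed. Indeed, $0^+K$ is the nonnegative $x_3$-axis, so either $L(K)$ is compact or $0^+K\cap\ker L=\{0\}$. Thus bounded lifts cannot be replaced by closedness of linear images.
\end{example}

\subsection{Problems governed by semi-algebraic sets}

The proof of Theorem~\ref{thm:maximal} uses a compact set $Q$ tailored to $C$. For semi-algebraic $C$ no auxiliary set is needed, and every maze can be reproduced.

\begin{proposition}\label{prop:realize}
Let $C$, $L$, $e$, $p$ be as in Lemma~\ref{lm:curve}, and let $\Gamma$ be a maze of dimension $d$. There is a $\{C\}$-problem with $d+1$ criteria such that $\Sol(K,f)=\Solw(K,f)$ and this set has as many connected components as $\Gamma$.
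\end{proposition}
\begin{proof}
The idea is to divide a box into cells, one for each vertex. Lifts escaping to infinity will separate neighboring cells, except near the edges of $\Gamma$.

\textit{Step 1: the cells.} Let $M=2^q$ be the side of $\Gamma$ and $\Omega\coloneqq[0,4M-4]^d$. For an integer $j$, let $I_j$ be the interval with end points $4j\pm2$, open if $j$ is even and closed if $j$ is odd. The convex sets
\[
A_a\coloneqq\Omega\cap(I_{a_1}\times\dots\times I_{a_d}),
\]
indexed by the vertices $a$, form a partition of $\Omega$. Put $U\coloneqq U(X_\Gamma)$, and let $s$ be given by Lemma~\ref{lm:grid}.

The closed $3/4$-neighborhood of $4a$ meets the closure of no cell other than $A_a$. For an edge $ab$, the closed $3/4$-neighborhood of $[4a,4b]$ meets the closure of no cell other than $A_a$ and $A_b$. Consequently, $U\cap A_a$ is star-shaped with respect to $4a$, and
\begin{equation}\label{eq:wall}
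\cl U\cap\cl A_a\cap\cl A_b=\emptyset\quad\text{if $a\neq b$ and $ab$ is not an edge.}
\end{equation}

The function $\tau(t)\coloneqq\max\{0,1-\frac12\dist(t,8\Z)\}$ is positive on the open intervals $I_j$ and zero on the closed ones. On $[0,4M]$ it is computed by a max-circuit with $O(q)$ gates. Indeed, the successive maps $t\mapsto|t-2^j|$, $j=q+1,\dots,3$, preserve $\dist(t,8\Z)$ and lead into $[0,8]$, where this distance is $4-|t-4|$.

\textit{Step 2: the problem.} Take a $C$-circuit $Z$ computing the mappings
\[
P_i(r)\coloneqq p(\tau(r_i))+s(r)e,\qquad i=1,\dots,d.
\]
So $P_i(r)=\Pi_i(r,Z(r))$ with $\Pi_i$ affine. Let $K$ consist of the points $x=(r,z,c,w)$ such that $r\in\Omega$ and
\begin{align*}
&\ell_j(r,z)\leq z_j\one&&\text{for each maximum gate }j,\\
&c_j\in C,\quad\|c_j-\ell_j(r,z)\|\leq z_j&&\text{for each distance gate }j,\\
&w_i\in C,\quad L(w_i)=\Pi_i(r,z)&&\text{for }i=1,\dots,d.
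\end{align*}
With $f(x)\coloneqq F(r,z)$ from \eqref{eq:F}, this is a $\{C\}$-problem. The projection of $K$ to the variables $(r,z)$ is
\[
E'=\{(r,z)\in E:\Pi_i(r,z)\in D\text{ for all }i\}.
\]
By \eqref{eq:push}, we have $P_i(0)\in\inte D$, and $P_i(r)\in\cl D$ for all $r\in\Omega$. Hence the segment from $(0,Z(0))$ to $(r,Z(r))$ lies in $E'$, except possibly for its last point. Lemma~\ref{lm:graph} shows that both solution sets are equal to
\[
S\coloneqq\{(r,z,c,w)\in K:z=Z(r)\}.
\]

Let $\Psi(r)$ be the set of points of $S$ with first component $r$. The mapping $\Psi$ has closed graph and convex values. The components $r,z,c$ are bounded on $S$. So for all large $R$, the set $\Psi(r)$ meets $B_R$ exactly when
\[
\Phi(r)\coloneqq\max_i\varphi_L(P_i(r))\leq R.
\]
By Lemma~\ref{lm:image}, $\Psi(T)$ is connected for every closed segment $T\subseteq\Omega$ on which $\Phi$ is bounded. Put $S_a\coloneqq\Psi(A_a)$.

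\textit{Step 3: each $S_a$ is nonempty and connected, and so is $S_a\cup S_b$ for each edge $ab$.} On $U\cap\Omega$ the mappings $P_i$ take values in $\inte D$, so $\Phi$ is finite and continuous there. In particular, $\Psi(4a)\neq\emptyset$.

In case (A), $\dom\Psi=U\cap\Omega$. Since $U\cap A_a$ is star-shaped, $S_a$ is a union of connected sets $\Psi([4a,r])$, all containing $\Psi(4a)$.

In case (B), the same conclusion holds because $\Phi$ is bounded on every closed segment in $A_a$. Indeed, if $a_i$ is even, then $P_i(A_a)\subseteq\inte D$. If $a_i$ is odd, then $P_i(A_a)$ lies in the segment $[p(0),p(0)+e]\subseteq D$, on which the convex function $\varphi_L$ is bounded.

In both cases, an edge $ab$ gives the connected set $\Psi([4a,4b])\subseteq S_a\cup S_b$, which meets $S_a$ and $S_b$.

\textit{Step 4: if $a\neq b$ and $ab$ is not an edge, then $\cl S_a\cap S_b=\emptyset$.} Suppose that points $x^j\in S_a$ converge to a point of $S_b$. Their first components $r^j\in A_a$ converge to some $r\in A_b$. By \eqref{eq:wall}, $r\notin\cl U$, so $s(r^j)=0$ for large $j$. Choose $i$ with $a_i\neq b_i$. Then $r_i\in\cl I_{a_i}\setminus I_{a_i}$. Thus $I_{a_i}$ is open, and the positive numbers $\tau(r^j_i)$ tend to $0$. For large $j$ we have
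\[
\|x^j\|\geq\varphi_L\big(p(\tau(r^j_i))\big).
\]
The right-hand side is infinite in case (A) and tends to $+\infty$ in case (B). This is a contradiction.

The finitely many sets $S_a$ cover $S$. By Steps 3 and 4, the components of $S$ correspond bijectively to those of $\Gamma$. \qed
\end{proof}

We can now prove the main result. Elements of a fixed real number field are encoded by their rational coordinates in a fixed basis.

\begin{theorem}\label{thm:dichotomy}
Let $\CC$ be a family of closed convex semi-algebraic sets. Exactly one of the following alternatives holds.
\begin{description}
\item[\rm(a)] Every member of $\CC$ has bounded lifts, and both solution sets of every $\CC$-problem are path-connected or empty.
\item[\rm(b)] Some member of $\CC$ does not have bounded lifts, and for every $j\geq1$ there is a bicriteria $\CC$-problem for which $\Sol(K,f)=\Solw(K,f)$ has exactly $j$ connected components.
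\end{description}
Assume in case {\rm(b)} that $\CC$ is finite and its members are defined over $\Q$. Then there is a real number field $\mathbb F$, depending only on $\CC$, with the following property. For $\CC$-problems with coefficients in $\mathbb F$ and $m$ criteria, connectedness of either solution set is coNP-hard if $m=2$, and PSPACE-complete for every $m\geq3$.
\end{theorem}
\begin{proof}
If all members have bounded lifts, the solution sets are connected by Theorem~\ref{thm:connected}. They are semi-algebraic, hence path-connected or empty. Otherwise, Lemma~\ref{lm:curve} applies to some $C\in\CC$. Since a one-dimensional maze can have any number of components, Proposition~\ref{prop:realize} gives (b).

Let $C$ be defined over $\Q$, and fix the sequence of gates of the circuit for $p$. The conclusion of Lemma~\ref{lm:curve} is a first-order condition over $\Q$ on the coefficients of $L$, $e$ and this circuit. By the Tarski--Seidenberg principle, it has a solution in real algebraic numbers. Let $\mathbb F$ be the field they generate.

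With these data and $d$ fixed, the construction in Proposition~\ref{prop:realize} takes polynomial time. Indeed, the circuits for $s$ and $\tau$ are built in polynomial time, and $\Lambda$ and the weights $\delta^j$ have polynomial binary length. Lemma~\ref{lm:maze} now gives hardness for $m=2$ and $m=3$. For larger $m$ we repeat an objective.

Both solution sets are defined by formulas of polynomial size and bounded degree with one universal block. To get integer coefficients, represent a primitive element of $\mathbb F$ by one more free variable, fixed by its minimal polynomial and an isolating interval. Membership in PSPACE then follows from Lemma~\ref{lm:algo}(b). \qed
\end{proof}

\begin{corollary}\label{cor:cone}
Let $C$ be a closed convex cone. All $\{C\}$-problems have connected (weak) Pareto solution sets if and only if $C$ is polyhedral. Moreover, connectedness is PSPACE-complete for rational problems with three linear objectives, linear constraints, and the single nonlinear constraint $x_1x_2\geq1$, $x_1\geq0$.
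\end{corollary}
\begin{proof}
The first assertion follows from Remark~\ref{rmk:cone}, Theorem~\ref{thm:connected} and Proposition~\ref{prop:realize}. For the second, the set $\{w\in\R^2_+:w_1w_2\geq1\}$ satisfies case (A) of Lemma~\ref{lm:curve} with $L(w)=w_1$, $p\equiv0$ and $e=1$. No distance gate occurs and all $P_i$ coincide, so one copy of this set suffices in Proposition~\ref{prop:realize}. \qed
\end{proof}

\section{Application to linear fractional vector optimization}\label{sec:fractional}

In a \textit{linear fractional} problem, $K\subseteq\R^n$ is a convex polyhedron, and each $f_i$ is a quotient of affine functions whose denominator is positive on $K$. Here a face can be sent to infinity by the projective transformation of Charnes and Cooper \cite{CC}.

\begin{lemma}\label{lm:fractional}
Let $Z$ be a max-circuit with $d$ inputs and $N$ gates such that $h\coloneqq Z_N$ is nonnegative on the box $\Omega$. There is a linear fractional problem with $d+1$ criteria and $n=d+N$ variables such that
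\begin{equation}\label{eq:LF}
\Sol(K,f)=\Solw(K,f)=\Big\{\frac{(r,Z_1(r),\dots,Z_{N-1}(r),1)}{h(r)}:r\in\Omega,\ h(r)>0\Big\}.
\end{equation}
This set is homeomorphic to $\{r\in\Omega:h(r)>0\}$. For rational data, the problem is constructed in polynomial time.
\end{lemma}
\begin{proof}
The number $c\coloneqq1+|h(0)|+\Lambda^N\max_{r\in\Omega}\|r\|$ exceeds $h$ on $\Omega$. Put $E'\coloneqq\{(r,z)\in E:0<z_N\leq c\}$. Increasing $z_N$ slightly moves any point of $\graph Z$ into $E'$, so Lemma~\ref{lm:graph} applies.

The mapping $(r,z)\mapsto x=(r,z_1,\dots,z_{N-1},1)/z_N$ is a homeomorphism from $\{z_N>0\}$ onto $\{x_n>0\}$. It turns each affine function of $(r,z)$ into an affine function of $x$ divided by $x_n$. Hence it maps $E'$ onto a polyhedron $K\subseteq\{x_n\geq1/c\}$, and it turns $F$ into a linear fractional mapping $f$. \qed
\end{proof}

\begin{example}\label{ex:many}
Let $\Omega=[0,2k]$ with $k\geq1$, and $T_j(r)=2jr-j^2$ for $j=0,\dots,2k$. Consider the two gates
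\[
Z_1=\max_{j\text{ odd}}T_j,\qquad h=Z_2=\max\Big\{0,\ \max_{j\text{ even}}(T_j-Z_1)\Big\}.
\]
Since $T_j(r)=r^2-(r-j)^2$, we have $h(r)>0$ exactly when $r$ is closer to an even integer than to any odd one. Lemma~\ref{lm:fractional} gives a bicriteria linear fractional problem in $\R^3$ whose solution sets have $k+1$ components. So the number of components is not bounded by any function of $m$ and $n$, and the question recalled in \cite[Remark~3.3]{Hieu19} has a negative answer.
\end{example}

\begin{theorem}\label{thm:fractional}
Fix $m\geq2$, and let $S$ stand for either $\Sol(K,f)$ or $\Solw(K,f)$. For rational linear fractional problems with $m$ criteria:
\begin{description}
\item[\rm(a)] deciding whether $S$ is unbounded is NP-complete;
\item[\rm(b)] deciding whether $S$ is connected is coNP-complete if $m=2$, and PSPACE-complete if $m\geq3$.
\end{description}
\end{theorem}
\begin{proof}
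\textit{Step 1: hardness.} Let $X\subseteq\{0,\dots,2^{q+1}-1\}$ encode the satisfying assignments of a Boolean formula, and let $s$ be given by Lemma~\ref{lm:grid}. Apply Lemma~\ref{lm:fractional} with $\Omega=[-1,2^{q+1}]$ and $h=\max\{0,3/8-s\}$. If $X=\emptyset$, then $h\equiv3/8$ and $S$ is a compact arc. Otherwise, $h$ is positive at both ends of $\Omega$ and vanishes on $X$. By \eqref{eq:LF}, $S$ is then unbounded and disconnected.

For a two-dimensional maze $\Gamma$ of side $M$, take $\Omega=[-1,4M]^2$ and let $h$ be the function $s$ associated with $X_\Gamma$. Then $S$ is homeomorphic to $U(X_\Gamma)$, and Lemma~\ref{lm:maze} applies. Repeating objectives gives all the hardness claims. Membership of connectedness in PSPACE follows from Lemma~\ref{lm:algo}(b).

\textit{Step 2: certificates.} Consider a condition on the instance and on a bounded number of real parameters. We call it \textit{certifiable} if it is a disjunction of prenex first-order formulas with a bounded number of variables, which are indexed by binary strings of polynomial length and computed from the instance and the index in polynomial time. By Lemma~\ref{lm:algo}(a), a certifiable condition without parameters defines a problem in NP.

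Certifiable conditions are closed under conjunction, disjunction and existential quantification of a parameter. They are also closed under the quantifiers ``for all large $R$'' and ``for all small $\varepsilon>0$''. Indeed, if finitely many semi-algebraic subsets of $\R$ cover an interval $(R_0,+\infty)$ or $(0,\varepsilon_0)$, then one of them contains an interval of the same form.

Take a system of weak and strict linear inequalities, of polynomial size, whose coefficients are affine in the parameters. We claim that both its solvability and its unsolvability are certifiable. Motzkin's transposition theorem reduces unsolvability to solvability of another such system. Strict inequalities are removed by one more positive parameter. A system of weak inequalities is solvable if and only if it is satisfied by a basic solution, obtained from a nonsingular (possibly empty) square submatrix by setting the other unknowns to zero. For a given submatrix, Cramer's rule expresses this through the signs of polynomially many determinants. These are polynomials in a bounded number of variables, so they can be computed by interpolation in polynomial time. This proves the claim.

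Relations such as $f_i(x)\leq y_i$ are linear in $x$, with coefficients affine in $y$. Hence the conditions
\[
y\in V,\qquad y\in f(S),\qquad y\in f(S\cap B_R)
\]
and their negations are certifiable. So is $y\in\partial V$, which means that $y\notin V$ and $y+\varepsilon\one\in V$ for all small $\varepsilon>0$.

\textit{Step 3: unboundedness is in NP.} The set $S$ is unbounded if and only if, for all large $R$, there is $y\in f(S)$ for which one of the $2n$ systems
\[
x\in K,\qquad f(x)=y,\qquad\pm x_j\geq R
\]
is solvable. This condition is certifiable.

\textit{Step 4: disconnectedness is in NP for $m=2$.} We may assume $S\neq\emptyset$, as the condition derived below fails for empty $S$. By Remark~\ref{rmk:V}, $\lambda(y)\coloneqq y_1-y_2$ maps $\partial V$ homeomorphically onto $\R$. For $y',y''\in f(S)$, let $J$ be the closed arc of $\partial V$ between them.

If $S$ is connected, then it is path-connected. A path between the fibers of $y'$ and $y''$ shows that $J\subseteq f(S\cap B_R)$ for some $R$. Conversely, suppose that this inclusion holds. The mapping $y\mapsto f^{-1}(y)$ has closed graph and convex values. By Lemma~\ref{lm:image}, $f^{-1}(J)$ is a connected subset of $S$ containing both fibers.

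Therefore $S$ is disconnected if and only if there are $y',y''\in f(S)$ such that, for all large $R$, some $y\in\partial V\setminus f(S\cap B_R)$ satisfies $\lambda(y')\leq\lambda(y)\leq\lambda(y'')$. This condition is certifiable. \qed
\end{proof}

\section*{Perspectives and future work}

Two questions are left open. First, for bicriteria problems in case (b) of Theorem~\ref{thm:dichotomy}, we know only that connectedness is coNP-hard and lies in PSPACE. The exact class may depend on $\CC$. Second, Lemma~\ref{lm:curve} uses semi-algebraicity when all linear images of $C$ are closed. We do not know whether an arbitrary closed convex set without bounded lifts can disconnect a solution set without the help of the compact set used in Theorem~\ref{thm:maximal}. It would also be useful to find the counterpart of bounded lifts for vector equilibrium and set optimization problems.

\end{document}
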